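\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{question}{Question}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\law}{\mathcal L}
\newcommand{\T}{\mathcal T}
\newcommand{\tT}{\widetilde{\mathcal T}}
\newcommand{\OO}{\mathcal O}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\title{Second-Order Steady-State Convergence\\ of Nonsmooth Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

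\begin{abstract}
The stationary law of contractive stochastic approximation (SA) with constant stepsize $\alpha$, centered and divided by $\sqrt\alpha$, has a limit $\pi$ as $\alpha\downarrow0$. For Markovian noise, Zhang and Xie proved this with Wasserstein-2 error $\OO(\sqrt\alpha)$ in the smooth regime, and without a rate in the nondifferentiable regime. We find the next term in both regimes. If the noise is nondegenerate and the random operator has a second-order directional expansion, then every scaled steady state is within $o(\sqrt\alpha)$, in every Wasserstein-$p$ distance, of an explicit law $\pi_\alpha\propto(1+\sqrt\alpha\,\psi)_+\pi$. For piecewise smooth operators, including asynchronous Q-learning with tied optimal actions, the error is $\OO(\alpha)$, and this is optimal. We need neither a Cram\'er condition nor uniqueness of the steady state. Consequences include the exact constant in the $\sqrt\alpha$ rate, an Edgeworth expansion over convex sets, and the bias expansion $c_1\sqrt\alpha+c_2\alpha+\OO(\alpha^{3/2})$ for Q-learning with ties.
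\end{abstract}

\section{Introduction}

Stochastic approximation (SA) computes the fixed point $\theta^*$ of an operator $\T$ that is observed only through noise. With a constant stepsize $\alpha$, the iteration is
\begin{equation}\label{eq:SA}
\theta_{t+1}=\theta_t+\alpha\bigl(\tT(x_t,\theta_t)-\theta_t\bigr).
\end{equation}
Here $\{x_t\}$ is a Markov chain with stationary law $\mu$, and $\T=\int\tT(x,\cdot)\,\mu(dx)$ is a contraction. Temporal-difference learning and Q-learning have this form. In Q-learning, $\T$ has a kink at $\theta^*$ as soon as some state has two optimal actions.

In the long run the iterates fluctuate around $\theta^*$ at scale $\sqrt\alpha$. The leading order of these fluctuations is known, with or without a kink. Extrapolation and refined distributional approximation depend on the next order, which leads to two questions.

\begin{question}
What is the leading term of the difference between the scaled stationary law and its limit, when the operator may be nondifferentiable? How small is the error once this term is removed?
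\end{question}

\begin{question}
A kink can produce a bias of order $\sqrt\alpha$. Is it followed by a term of order $\alpha$, and how large is the remainder?
\end{question}

\subsection{Steady-State Convergence}

Let $Y_t=(\theta_t-\theta^*)/\sqrt\alpha$, and let $Y_\infty^{(\alpha)}$ be its stationary version. Steady-state convergence (SSC) is the convergence in law of $Y_\infty^{(\alpha)}$ as $\alpha\downarrow0$.

For smooth operators the limit is Gaussian. Wang et al.\ \cite{Wang} obtained the $\W_1$ rate $\sqrt\alpha\log(1/\alpha)$ for additive noise. Zhang and Xie \cite[Theorem 1]{ZX} obtained the optimal $\W_2$ rate $\sqrt\alpha$ for Markovian multiplicative noise; see also \cite{Seo,LiWu}. Bias expansions in this regime appear in \cite{DDB,HCX,ZX24}.

For directionally differentiable operators, Zhang, Huo, Chen and Xie \cite{ZHCX} proved SSC for i.i.d.\ noise, with a rate of at best $\alpha^{1/4}$, and discovered the $\sqrt\alpha$ bias. Theorem 2 of \cite{ZX} extends the convergence to Markovian noise, without a rate. Both theorems of \cite{ZX} assume geometric convergence to a unique steady state.

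\subsection{Our Contributions}

\noindent\textbf{Second-Order Steady-State Convergence.}
The limit $\pi$ is the invariant law of a diffusion. We correct it by a function $\psi$ that solves one linear elliptic equation and does not depend on $\alpha$. Theorem~\ref{thm:main} shows that the corrected law $\pi_\alpha$ is accurate beyond the order $\sqrt\alpha$. Table~\ref{tab} compares the conclusions with those of \cite{ZX}, and Section~\ref{sec:main} compares the hypotheses.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
Regime & \cite{ZX}: $\W_2$ distance to $\pi$ & Here: $\W_p$ distance to $\pi_\alpha$\\\hline
Smooth & $\OO(\sqrt\alpha)$ & $\OO(\alpha)$\\
Directionally differentiable & $o(1)$ & $o(\sqrt\alpha)$\\
Piecewise smooth (Q-learning with ties) & $o(1)$ & $\OO(\alpha)$\\\hline
\end{tabular}
\caption{Approximation of the scaled steady state under Markovian noise.}\label{tab}
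\end{table}

\noindent\textbf{Applications.}
We identify the limit of $\alpha^{-1/2}\W_p(\law(Y^{(\alpha)}_\infty),\pi)$. For piecewise smooth operators we prove an Edgeworth expansion over convex sets, also for the raw iterates. For Q-learning with ties, we improve the guarantee on the bias of the three-stepsize extrapolation of \cite{ZX} from $o(\sqrt\alpha)$ to $\OO(\alpha^{3/2})$.

\subsection{Related Approaches}

The closest higher-order results that we know are the following. Braverman, Dai and Fang \cite{BDF} use Stein's method to derive high-order steady-state approximations for one-dimensional chains, including a queue with piecewise linear drift. Wang \cite{SWang} proves an Edgeworth expansion for synchronous Q-learning with decreasing stepsizes and unique optimal actions. Expansions of invariant laws for smooth dynamics go back to Talay and Tubaro \cite{TT}; see \cite{MS} for Markov-modulated flows.

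Several of our tools are borrowed. The formal expansion is the usual hierarchy of Poisson equations from multiscale analysis \cite{PS}. Bounding transport by a flux follows Benamou and Brenier \cite{BB}, and the link with negative Sobolev norms is discussed in \cite{Peyre}. As in \cite{ZX}, we compare SA with an auxiliary process by means of a Poisson equation \cite{BMP} and the smoothed norm of \cite{CMSS}.

The main difficulty comes from the kinks. The limiting density has only two derivatives, so the hierarchy leaves a large defect near the kinks. We control this defect by a weight that is essentially the Laplacian of a convex function. A discrete form of Tanaka's formula then shows that the weight has bounded averages along trajectories.

\subsection{Notation and Organization}

We write $\eps=\sqrt\alpha$, $|\cdot|$ for the Euclidean norm, $\br y=1+|y|$, and $\mathbb B(y,r)$ for an open ball. The law of $X$ is $\law(X)$, and $\W_p$ is the Euclidean Wasserstein distance of order $p$. Derivatives act on the variable in $\R^d$ and are weak derivatives. Constants $c,C>0$ may depend on the problem and on exponents such as $p,q$, but not on $\alpha$ or $t$. Each estimate holds for $\alpha$ below a threshold with the same dependence. The symbol $\OO(\eps^\infty)$ means $\OO(\eps^n)$ for every $n$.

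Section~\ref{sec:setup} states the assumptions, and Section~\ref{sec:corrector} defines $\pi_\alpha$. Section~\ref{sec:main} gives the main theorem and the steps of its proof. Section~\ref{sec:apps} treats linear SA and Q-learning. The appendices contain the detailed proofs.

\section{Problem Setup}\label{sec:setup}

Put $h(x)=\tT(x,\theta^*)-\theta^*$. Expectations $\E_\mu$ refer to the two-sided stationary chain.

\begin{assumption}[Contraction]\label{a1}
The map $\T:\R^d\to\R^d$ is a $\gamma$-contraction, $\gamma<1$, in some norm $\|\cdot\|_c$.
\end{assumption}

\begin{assumption}[Nondegenerate Markovian Noise]\label{a2}
The chain $\{x_t\}$ has kernel $P$ on a standard Borel space $\mathcal X$, and $\sup_x\|P^t(x,\cdot)-\mu\|_{\rm TV}\le Ce^{-ct}$. The map $\tT$ is measurable, each $\tT(x,\cdot)$ is $L$-Lipschitz, and $|h|\le L$. The matrix $\Sigma=\sum_{n\in\mathbb Z}\E_\mu[h(x_0)h(x_n)^\top]$ is positive definite.
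\end{assumption}

\begin{assumption}[Second-Order Directional Expansion]\label{a3}
There are measurable maps $H,K:\mathcal X\times\R^d\to\R^d$, with $H(x,\cdot)$ positively homogeneous of degree one, such that
\[
\mathcal E(x,u):=\tT(x,\theta^*+u)-\tT(x,\theta^*)-H(x,u)
\]
satisfies $|\mathcal E(x,u)|\le L|u|^2$. For every $x$ and almost every $y$, we have $s^{-2}\mathcal E(x,sy')\to K(x,y)$ as $s\downarrow0$ and $y'\to y$.
\end{assumption}

The map $H$ need not be linear, and $K$ need not be continuous. The optimal rate uses one more condition.

\begin{assumption}[Piecewise Smoothness]\label{a4}
There is a nonempty finite union $\mathcal H$ of hyperplanes through $0$, not depending on $x$, with the following properties. On each component (\emph{cell}) of $\R^d\setminus\mathcal H$, the map $H(x,\cdot)$ is linear and $K(x,\cdot)$ is a homogeneous quadratic polynomial. Moreover, $|\mathcal E(x,u)-K(x,u)|\le L|u|^3$ whenever $\dist(u,\mathcal H)>L|u|^2$.
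\end{assumption}

Since $L$ may be enlarged, these bounds only need to be checked for small $u$. Assumptions~\ref{a3} and~\ref{a4} hold, for any $\mathcal H$, if $\tT(x,\cdot)$ is $C^3$ near $\theta^*$ uniformly in $x$. They also allow curved kinks. For instance, they hold if $\mathcal X$ is finite and each coordinate of $\tT(x,\cdot)$ is a maximum of finitely many $C^3$ functions with distinct gradients at $\theta^*$.

A \emph{steady state} is any invariant law of the chain $(x_t,\theta_t)$, and $\theta_\infty^{(\alpha)}$ denotes its second component. The scaled iterates obey
\begin{equation}\label{eq:scaled}
Y_{t+1}=\Phi_{x_t}(Y_t),\qquad \Phi_x(y)=y+\eps h(x)+\alpha B_\eps(x,y),
\end{equation}
where
\[
B(x,y)=H(x,y)-y,\qquad B_\eps(x,y)=B(x,y)+\eps^{-1}\mathcal E(x,\eps y).
\]
Both maps are $(L+1)$-Lipschitz in $y$ and vanish at $y=0$.

\section{The Limit and Its Corrector}\label{sec:corrector}

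Let $\bar H$ and $\bar K$ be the $\mu$-averages of $H$ and $K$, and let $b(y)=\bar H(y)-y$. As a limit of rescalings of $\T$, the map $\bar H$ is a $\gamma$-contraction. Consider the diffusion
\begin{equation}\label{eq:SDE}
dX_t=b(X_t)\,dt+\Sigma^{1/2}dW_t,
\end{equation}
with semigroup $S_t$ and generator $\mathcal G$. Thus $\mathcal G^*w=\frac12\sum\Sigma_{ij}\partial_{ij}w-\dv(bw)$. Let $\pi(dy)=\varphi(y)\,dy$ be its invariant law. Define
\begin{gather*}
\kappa_{ijk}=\sum_{m,n\in\mathbb Z}\E_\mu[h_i(x_0)h_j(x_m)h_k(x_n)],\\
A^+_{ij}(y)=\sum_{n\ge0}\E_\mu[h_i(x_n)H_j(x_0,y)],\qquad
A^-_{ij}(y)=\sum_{n\ge1}\E_\mu[h_i(x_0)H_j(x_n,y)].
\end{gather*}
By uniform ergodicity the series converge absolutely and $A^\pm$ are Lipschitz. The correction is driven by the vector field $J$ with components
\begin{equation}\label{eq:J}
J_j=\bar K_j\varphi+\frac16\sum_{i,k}\kappa_{ijk}\partial_{ik}\varphi-\sum_i\partial_i(A^+_{ij}\varphi)-\sum_iA^-_{ij}\partial_i\varphi .
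\end{equation}
The first term records curvature and the second records skewness. The last two record the correlation between the additive and the multiplicative noise.

\begin{proposition}[Corrector]\label{p:corr}
Under Assumptions~\ref{a1}--\ref{a3}, the diffusion \eqref{eq:SDE} has a unique invariant law, its density is positive, and $J/\varphi\in L^q(\pi)$ for all $q<\infty$. There is a unique $\psi\in\bigcap_{q<\infty}L^q(\pi)$ such that
\begin{equation}\label{eq:psi}
\int g\psi\,d\pi=\int_0^\infty\!\!\int\nabla S_tg\cdot J\,dy\,dt\qquad\text{for all bounded Lipschitz }g.
\end{equation}
It satisfies $\int\psi\,d\pi=0$ and $\mathcal G^*(\psi\varphi)=\dv J$. For $1<p<\infty$ and $p'=p/(p-1)$,
\[
\|\psi\|_{-1,p}:=\sup\Bigl\{\int g\psi\,d\pi:\ g\in C_c^\infty,\ \|\nabla g\|_{L^{p'}(\pi)}\le1\Bigr\}<\infty .
\]
\end{proposition}

The proof is in Appendix~\ref{app:corr}. We define $\pi_\alpha$ as the probability measure proportional to $(1+\sqrt\alpha\,\psi)_+\,\pi$.

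As an illustration, take $\tT(x,\theta)=x-|\theta|/2$, as in \cite{ZHCX}, with bounded centered i.i.d.\ noise of variance $\Sigma$ and third moment $\kappa$. Put $v=\Sigma/3$ for $y>0$ and $v=\Sigma$ for $y<0$. Then $\varphi\propto e^{-y^2/(2v)}$. The equation for $\psi$ integrates to $\Sigma\varphi\psi'=2J=\kappa\varphi''/3$, so
\[
\psi(y)=\frac{\kappa}{9\Sigma}\Bigl(\frac{y^3}{v^2}-\frac{3y}{v}\Bigr).
\]
When $\kappa\ne0$, the corrector itself has a kink.

\section{Second-Order Steady-State Approximation}\label{sec:main}

\begin{theorem}[Second-Order Steady-State Convergence]\label{thm:main}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold, and fix $1\le p<\infty$. A steady state exists for all small $\alpha$. Uniformly over steady states:
\begin{enumerate}
\item[(a)] $\W_p\bigl(\law(Y_\infty^{(\alpha)}),\pi_\alpha\bigr)=o(\sqrt\alpha)$;
\item[(b)] if Assumption~\ref{a4} also holds, then $\W_p\bigl(\law(Y_\infty^{(\alpha)}),\pi_\alpha\bigr)=\OO(\alpha)$.
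\end{enumerate}
If $x_0\sim\mu$, the same bounds hold for $\W_p(\law(Y_t),\pi_\alpha)$, uniformly in $t\ge0$, with the additional term $Ce^{-\lambda\alpha t}(1+\|Y_0\|_{L^p})$, where $\lambda=(1-\gamma)/8$.
\end{theorem}

\noindent\textbf{Comparison with Prior Work.}
Under our assumptions, the conclusions of Theorems 1 and 2 of \cite{ZX} follow by discarding the correction (Corollary~\ref{c:const}). The finer conclusion has a cost. We require $\Sigma\succ0$, as the bias results of \cite{ZX} do, and we expand the random operator rather than only its mean. We also do not treat the unbounded i.i.d.\ noise allowed in \cite{ZX}. In the other direction, we drop the assumption of geometric convergence to a unique steady state.

\medskip\noindent\textbf{Sharpness of the Rate.}
Let $\tT(x,\theta)=x$, with i.i.d.\ uniform signs $x_t$. Then $\psi=0$ and $\pi_\alpha=\mathcal N(0,1/2)$. Since $0\le\cos s\le e^{-s^2/2}$ for $|s|\le1$,
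\[
\E\cos Y_\infty^{(\alpha)}=\prod_{k\ge0}\cos\bigl(\eps(1-\alpha)^k\bigr)\le e^{-1/(4-2\alpha)}\le\int\cos y\,d\pi_\alpha-c\alpha .
\]
Hence the order $\alpha$ in part (b) cannot be improved for any $p$.

\medskip\noindent\textbf{Nondegeneracy Cannot Be Dropped.}
Let $x_t=(\sigma_t,\sigma_{t+1})$, with i.i.d.\ uniform signs $\sigma_t$, and let $\tT((\sigma,\sigma'),\theta)=\sigma'-\sigma+\sigma|\theta|$. Then $\T=0$, and all our assumptions hold except that $\Sigma=0$. For each $z\in[-1,1]$, the sequence $\theta_t=\alpha(\sigma_t+z)$ is a stationary solution of \eqref{eq:SA}, because $\sigma_t|\theta_t|=\theta_t$. The scaled means are $\sqrt\alpha z$, so no law is within $o(\sqrt\alpha)$ of all steady states. The example also shows that contraction of $\T$ does not by itself make the steady state unique.

\subsection{Applications: Exact Constant, Convex Sets and Bias}

The next three corollaries are proved in Appendix~\ref{app:cor}.

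\begin{corollary}[Exact Constant]\label{c:const}
Under Assumptions~\ref{a1}--\ref{a3}, for $1<p<\infty$,
\[
\lim_{\alpha\downarrow0}\alpha^{-1/2}\,\W_p\bigl(\law(Y_\infty^{(\alpha)}),\pi\bigr)=\|\psi\|_{-1,p}.
\]
The limit is positive unless $\psi=0$.
\end{corollary}

\begin{corollary}[Edgeworth Expansion over Convex Sets]\label{c:convex}
Under Assumptions~\ref{a1}--\ref{a4}, for every $\delta>0$,
\[
\sup_{A\text{ convex Borel}}\Bigl|\mathbb P(Y_\infty^{(\alpha)}\in A)-\pi(A)-\sqrt\alpha\int_A\psi\,d\pi\Bigr|=\OO(\alpha^{1-\delta}).
\]
The same holds for $Y_t$ if $x_0\sim\mu$, $\theta_0$ is fixed, and $t\ge\frac{3}{2\lambda\alpha}\log(1/\alpha)$.
\end{corollary}

In particular, the convex-set distance to $\pi$ is $\OO(\sqrt\alpha)$. With $\alpha=c_0\log t/t$ and $c_0\ge3/(2\lambda)$, it is $\OO(\sqrt{\log t/t})$ for the raw iterate. Under our assumptions, this answers a question raised in \cite[Section 4.1]{ZX}.

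\begin{corollary}[Two-Term Bias Expansion]\label{c:bias}
Let $c_1=\int y\,d\pi$ and $c_2=\int y\psi\,d\pi$. Under Assumptions~\ref{a1}--\ref{a3},
\[
\E[\theta_\infty^{(\alpha)}]-\theta^*=c_1\sqrt\alpha+c_2\alpha+o(\alpha).
\]
If Assumption~\ref{a4} also holds, the remainder is $\OO(\alpha^{3/2})$.
\end{corollary}

\subsection{Step 1: An Almost Invariant Density}

A linear change of coordinates preserves the assumptions, carries $\pi_\alpha$ to its counterpart, and changes $\W_p$ by a bounded factor. In proving the theorem and the propositions we therefore take $\Sigma=I$.

We treat both parts of the theorem together, using a weight $\omega$ and a symbol $\OO(\eta)$. In case (a), let $\omega=1$ and let $\OO(\eta)$ mean $o(1)$. In case (b), let $\OO(\eta)$ mean $\OO(\eps)$, and put
\begin{equation}\label{eq:omega}
\omega=1+\sum_V\Delta\Psi_V,\qquad \Psi_V(y)=\sqrt{\eps^2+\dist(y,V)^2}.
\end{equation}
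Here $V$ runs over the hyperplanes of $\mathcal H$ and the intersections of two distinct ones. For a function or vector field $f$ on $\mathcal X\times\R^d$, define
\[
\|f\|_q^q=\iint|f|^q\varphi^{1-q}\,dy\,d\mu,\qquad
\|f\|_{q,\omega}^q=\iint|f|^q(\omega\varphi)^{1-q}\,dy\,d\mu .
\]
Densities are taken with respect to $\mu\otimes dy$. Let $\mathcal Q$ be the linear operator that maps the density of $(x_t,Y_t)$ to that of $(x_{t+1},Y_{t+1})$. Call a family of signed densities $w=w_\eps$ \emph{admissible} if $\int w(x,y)\,dy=1$ for almost every $x$ and $\|w-\varphi\|_q=\OO(\eps)$ for all $q<\infty$.

\begin{proposition}[Almost Invariant Density]\label{p:ansatz}
There is an admissible $u$, with $\int u\,d\mu=(1+\eps\psi)\varphi$, such that $\mathcal Qu$ is admissible and
\[
\mathcal Qu-u=\dv F,\qquad \|F\|_{q,\omega}=\eps^3\OO(\eta)\quad\text{for all }1<q<\infty.
\]
\end{proposition}

The proof is in Appendix~\ref{app:ansatz}.

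\subsection{Step 2: A Stationary Auxiliary Process}

Moving mass along $F$ after each SA step makes the process exactly stationary.

\begin{proposition}[Auxiliary Process]\label{p:aux}
Let $x_0\sim\mu$. On an extension of the probability space there is a process
\[
Z_{t+1}=\Phi_{x_t}(Z_t)+R_{t+1}
\]
such that $\{x_t\}$ is Markov with kernel $P$ for the filtration $\F_t=\sigma(Y_0,x_s,Z_s:s\le t)$, and the following hold for all $1<q<\infty$.
\begin{enumerate}
\item[(i)] The pair $(x_t,Z_t)$ has a density $\nu$ that does not depend on $t$. Both $\|(\nu-2\varphi)_+\|_1$ and $\W_q(\law(Z_t),\pi_\alpha)$ are $\OO(\eps^\infty)$, and $\|Z_t\|_{L^q}\le C$.
\item[(ii)] $\|R_t\|_{L^q}=\OO(\eps^3)$ and $\bigl(\E[|R_t|^q\omega(Z_t)^{1-q}]\bigr)^{1/q}=\eps^3\OO(\eta)$.
\end{enumerate}
\end{proposition}

In case (b), the bound on $R_t$ is of order $\eps^4$ far from the kinks, but only $\eps^3$ within distance $\eps$ of them. Adding $L^p$ norms over $1/\alpha$ steps would give the error $\eps^{1+1/p}$. The next bound lets us reach $\eps^2$ for every $p$.

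\begin{proposition}[Occupation Bound]\label{p:occ}
Let $\Lambda_t=\alpha\sum_{s=1}^te^{-\lambda\alpha(t-s)}\omega(Z_s)$. Then $\|\Lambda_t\|_{L^q}\le C$ for every $q<\infty$.
\end{proposition}

These propositions are proved in Appendices~\ref{app:aux} and~\ref{app:occ}.

\subsection{Step 3: Comparison with the Original Recursion}

\begin{proposition}[Comparison]\label{p:comp}
There are random variables $G_t,G_t'\ge0$ such that
\[
|Y_t-Z_t|\le e^{-\lambda\alpha t}G_t|Y_0-Z_0|+G_t',\qquad \E[G_t^p\mid\F_0]\le C,\qquad \|G'_t\|_{L^p}=\eps\,\OO(\eta).
\]
The bounds are uniform in $t$ and in the choice of $Y_0$.
\end{proposition}

The proof is in Appendix~\ref{app:comp}. We now combine the three steps.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The finite-time bound follows from Propositions~\ref{p:aux}(i) and~\ref{p:comp}.

For existence, start from $x_0\sim\mu$ and $Y_0=0$, and give $\mathcal X$ a Polish topology. The finite-time bound makes the Ces\`aro averages of $\law(x_t,Y_t)$ tight. They all have first marginal $\mu$. Along a weakly convergent subsequence, integrals of bounded functions that are measurable in $x$ and continuous in $y$ therefore also converge. The transition operator preserves this class of functions, so the limit is invariant.

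Finally, start from any steady state; its first marginal must be $\mu$. The first term in Proposition~\ref{p:comp} tends to zero in probability as $t\to\infty$. Hence, for every $n$,
\[
\limsup_{t\to\infty}\bigl\||Y_t-Z_t|\wedge n\bigr\|_{L^p}\le\sup_t\|G'_t\|_{L^p}.
\]
The pairs $(Y_t,Z_t)$ have fixed marginals, so a subsequence converges weakly to a coupling of them. Letting $n\to\infty$ shows that its $L^p$ cost is $\eps\OO(\eta)$. Proposition~\ref{p:aux}(i) completes the proof.
\end{proof}

\section{Applications to Linear SA and Asynchronous Q-Learning}\label{sec:apps}

\subsection{Markovian Linear SA}

After a rescaling of the stepsize, linear SA with bounded coefficients and a Hurwitz mean matrix is a contractive SA \cite[Section 6]{ZX}. Here $\mathcal E=0$, so Theorem~\ref{thm:main}(b) applies whenever the chain is uniformly ergodic and $\Sigma\succ0$. The law $\pi$ is Gaussian, and $(\dv J)/\varphi$ is a polynomial of degree at most three. The adjoint of $S_t$ in $L^2(\pi)$ is an Ornstein--Uhlenbeck semigroup and preserves such polynomials. By \eqref{eq:psi}, $\psi$ is one as well.

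\subsection{Asynchronous Q-Learning}

Consider a finite Markov decision process with rewards $r$, discount factor $\rho\in(0,1)$ and optimal value function $V^*$. Suppose that the behavior policy has full support and induces an irreducible aperiodic state chain. With $x_t=(s_t,a_t,s_{t+1})$, Q-learning is \eqref{eq:SA} for
\[
\tT((s,a,s'),\theta)=\theta+e_{s,a}\bigl(r(s,a)+\rho\max_{a'}\theta(s',a')-\theta(s,a)\bigr).
\]
By \cite[Section 7]{ZX}, Assumptions~\ref{a1} and~\ref{a2} hold provided that $V^*(s')$ has positive conditional variance given each pair $(s,a)$. Let $\mathcal A^*(s)$ be the set of optimal actions, and put
\[
H((s,a,s'),y)=y+e_{s,a}\Bigl(\rho\max_{a'\in\mathcal A^*(s')}y(s',a')-y(s,a)\Bigr).
\]
Then $\mathcal E$ vanishes near $0$. Assumptions~\ref{a3} and~\ref{a4} therefore hold with $K=0$ and any $\mathcal H$ that contains the hyperplanes $\{y(s,a)=y(s,a')\}$, $a\ne a'$.

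\begin{corollary}[Q-Learning with Arbitrary Ties]
In this setting, $\W_p(\law(Y^{(\alpha)}_\infty),\pi_\alpha)=\OO(\alpha)$ for every $p<\infty$. The stationary mean $\bar\theta_\alpha=\E[\theta^{(\alpha)}_\infty]$ equals $\theta^*+c_1\sqrt\alpha+c_2\alpha+\OO(\alpha^{3/2})$. Consequently, the extrapolations of \cite{ZHCX} and \cite{ZX} satisfy
\begin{align*}
(2+\sqrt2)\bar\theta_\alpha-(1+\sqrt2)\bar\theta_{2\alpha}&=\theta^*-\sqrt2\,c_2\alpha+\OO(\alpha^{3/2}),\\
(4+2\sqrt2)\bar\theta_\alpha-(4+3\sqrt2)\bar\theta_{2\alpha}+(1+\sqrt2)\bar\theta_{4\alpha}&=\theta^*+\OO(\alpha^{3/2}).
\end{align*}
\end{corollary}

This follows directly from Theorem~\ref{thm:main}(b) and Corollary~\ref{c:bias}.

\medskip\noindent\textbf{The Second Term Can Be Nonzero under Ties.}
Testing $\mathcal G^*(\psi\varphi)=\dv J$ against the coordinate functions gives
\begin{equation}\label{eq:mean}
\int b\,\psi\,d\pi=-\int\Bigl(\bar K(y)+\sum_{n\ge1}\E_\mu[\nabla H(x_n,y)h(x_0)]\Bigr)\pi(dy).
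\end{equation}
Take states $\{0,1\}$, two actions, $r(s,a)=s$, and uniform transitions and behavior policy. All actions are optimal, and $h(x)=\rho(s'-\frac12)e_{s,a}$. Only $n=1$ contributes to \eqref{eq:mean}. Let $\mathbf 1$ be the all-ones vector. Then
\[
\E_\mu[h(x_0)\mid x_1]=\tfrac\rho4(s_1-\tfrac12)\mathbf 1,\qquad \nabla H(x_1,y)\mathbf 1=\mathbf 1-(1-\rho)e_{s_1,a_1}.
\]
So the $(s,a)$ coordinate of \eqref{eq:mean} equals $\rho(1-\rho)(s-\frac12)/16$. Since $b(y)(1,a)-b(y)(0,a)=-\frac14(y(1,a)-y(0,a))$, we obtain
\[
c_2(1,a)-c_2(0,a)=-\rho(1-\rho)/4\ne0 .
\]
The third stepsize was introduced in \cite{ZX} to cope with an unknown regime. This example shows that it can lower the order of the bias even when ties are known to be present.

\section{Conclusion}

The steady state of nondegenerate contractive SA has a second-order expansion even when the operator has a kink at the fixed point. For piecewise smooth operators, the remainder has the same optimal order $\alpha$ as for smooth ones. We do not know the optimal remainder under Assumption~\ref{a3} alone. Another open problem is to find conditions on singular noise under which an expansion survives.

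\appendix

\section{Preliminaries}

\subsection{The Limiting Density}

Two solutions of \eqref{eq:SDE} driven by the same Brownian motion satisfy
\[
X_t-X_t'=e^{-t}(X_0-X_0')+\int_0^te^{s-t}\bigl(\bar H(X_s)-\bar H(X_s')\bigr)ds .
\]
Gronwall's inequality gives
\begin{equation}\label{eq:sync}
\|X_t-X'_t\|_c\le e^{-(1-\gamma)t}\|X_0-X'_0\|_c .
\end{equation}
Similarly, if $X_0=0$ and $O_t=\int_0^te^{s-t}dW_s$, then $\|X_t-O_t\|_c\le\int_0^te^{-(1-\gamma)(t-s)}\|O_s\|_c\,ds$. Thus $X_t$ is sub-Gaussian uniformly in $t$. It follows that $\pi$ exists, is unique, and satisfies $\int e^{c|y|^2}d\pi<\infty$.

Since $\mathcal G^*\pi=0$ and $b$ is locally bounded, $\pi$ has a continuous density $\varphi$ in $W^{1,q}_{\rm loc}$ for all $q<\infty$ \cite{BKR}. We apply Harnack's inequality to $\dv(\frac12\nabla\varphi-b\varphi)=0$. Its constant depends only on $d$ and on the product of the radius and the local supremum of $|b|$ \cite[Theorem 8.20]{GT}. Hence $\sup\varphi\le C\inf\varphi$ on each ball $\mathbb B(y,1/\br y)$. Using the tail bound and chaining these balls, we get
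\begin{equation}\label{eq:harnack}
0<\varphi(y)\le Ce^{-c|y|^2},\qquad \Bigl|\log\frac{\varphi(y+a)}{\varphi(y)}\Bigr|\le C+C|a|(\br y+|a|).
\end{equation}

Let $\D^k$ be the space of functions $f(x,y)$, not depending on $\eps$, whose derivatives of order at most $k$ have finite norm $\|\cdot\|_q$ for every $q<\infty$. The notation applies to vector fields componentwise. By H\"older's inequality, $\D^k$ is stable under multiplication by polynomials in $y$ and by functions in $\bigcap_qL^q(\mu)$. Likewise $\D^0$ and $\D^1$ are stable under multiplication by $B$, $b$ and $A^\pm$.

\begin{lemma}\label{l:ell}
If $w,F,g\in\D^0$ do not depend on $x$ and $\Delta w=\dv F+g$, then $w\in\D^1$.
\end{lemma}

\begin{proof}
The interior Calder\'on--Zygmund estimate states that, for $1<q<\infty$,
\[
\|\nabla w\|_{L^q(\mathbb B(y,r/2))}\le C\bigl\|r^{-1}|w|+|F|+r|g|\bigr\|_{L^q(\mathbb B(y,r))}.
\]
Take $r=1/\br y$, so that $\varphi$ is comparable to $\varphi(y)$ on the ball. Multiply the $q$th power by $\varphi(y)^{1-q}$ and sum over a cover with bounded overlap. This gives $\|\nabla w\|_q\le C(\|\br yw\|_q+\|F\|_q+\|g\|_q)$.
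\end{proof}

Applying the lemma to $\Delta\varphi=2\dv(b\varphi)$, and then to the derivatives of this equation, shows that $\varphi\in\D^2$. Therefore $J\in\D^0$.

\subsection{The Weight and Maps Close to the Identity}

If $V$ has codimension $k\in\{1,2\}$, then $\Delta\Psi_V=(k-1)/\Psi_V+\eps^2/\Psi_V^3$. The integrals of this function over unit balls are bounded uniformly in $\eps$ and in the center. Since $\Psi_V\ge\eps$ is $1$-Lipschitz, we have, for any $c>0$,
\begin{equation}\label{eq:w}
1\le\omega\le C/\eps,\qquad \omega(y+a)\le(1+|a|/\eps)^3\omega(y),\qquad \int e^{-c|y|^2}\omega\,dy\le C .
\end{equation}
The middle inequality also holds for each $\Delta\Psi_V$. The first gives $\|f\|_{q,\omega}\le\|f\|_q\le C\eps^{-1}\|f\|_{q,\omega}$. In case (b), for each fixed $M$,
\begin{equation}\label{eq:layer}
\dist(y,\mathcal H)\le M\eps\br y^2\quad\Longrightarrow\quad 1\le C\eps\br y^6\omega(y).
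\end{equation}

For a map $\Theta$ of $\R^d$, possibly depending on $x$, let $\Theta_\#$ denote the push-forward of densities, applied componentwise to vector fields. We use translations $y\mapsto y+a(x)$ with $|a|\le M\eps$ for a fixed $M$, and the maps $\Theta^s(y)=y+s\alpha B_\eps(x,y)$ with $0\le s\le1$.

\begin{lemma}\label{l:maps}
The following hold uniformly over these maps, for $1<q<\infty$.
\begin{enumerate}
\item[(i)] $\|\Theta_\#f\|_{q,\omega}+\|f\circ\Theta\|_{q,\omega}\le C\|f\|_{2q,\omega}$, and likewise without $\omega$.
\item[(ii)] For $f\in\D^1$, $\|\Theta_\#f-f\|_q$ is $\OO(\eps)$ for translations and $\OO(\eps^2)$ for $\Theta^s$.
\item[(iii)] For $f\in\D^0$, $\|\Theta_\#f-f\|_q=o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $\Theta$ is bi-Lipschitz, with $\det\nabla\Theta=1+\OO(\alpha)$ and $|\Theta(y)-y|\le C\eps\br y$. By \eqref{eq:harnack} and \eqref{eq:w}, the values of $\omega\varphi$ at $y$ and $\Theta(y)$ differ by a factor of at most $C\br y^3e^{C\eps\br y^2}$. A change of variables and the Cauchy--Schwarz inequality for $\mu\otimes\omega\pi$ give (i). The same argument works with $\omega$ replaced by $1$.

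For (ii), combine (i) with the identities
\[
\Theta_\#f-f=\Theta_\#\bigl(f-\det\nabla\Theta\cdot f\circ\Theta\bigr),\qquad
f\circ\Theta^s-f=\alpha\int_0^s(\nabla f\circ\Theta^r)\cdot B_\eps\,dr,
\]
and the analogue of the second for translations. Part (iii) follows from (i) and (ii), because $\D^1$ is dense for the norm $\|\cdot\|_{2q}$.
\end{proof}

\subsection{Poisson Operators}

Let $\Pi f=\int f\,d\mu$, and let $\hat P$ be the adjoint of $P$ with respect to $\mu$. Put
\[
\Gamma=\sum_{n\ge0}(P^n-\Pi),\qquad \hat\Gamma=\sum_{n\ge1}(\hat P^n-\Pi).
\]
The signed kernel $\Gamma(x,\cdot)$ has uniformly bounded total variation, and $(I-P)\Gamma=I-\Pi$. The norm of $P^n-\Pi$ is at most $Ce^{-cn}$ on $L^\infty(\mu)$ and at most $2$ on $L^1(\mu)$. By interpolation and duality, $\hat\Gamma$ is bounded on $L^q(\mu)$ for $1<q<\infty$. These operators act on $x$, commute with derivatives in $y$, and preserve $\D^k$. If $\Pi f=0$, then $\hat P(f+\hat\Gamma f)=\hat\Gamma f$. Finally, $\mathcal Q=\hat P\Phi_\#$.

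\section{Proof of Proposition~\ref{p:corr}}\label{app:corr}

It remains to construct $\psi$. Fix $r>1$. We claim that, almost everywhere,
\begin{equation}\label{eq:grad}
|\nabla S_tg|\le Ct^{-1/2}e^{-ct}(S_t|g|^r)^{1/r},\qquad |\nabla S_tg|\le Ce^{-ct}S_t|\nabla g|,
\end{equation}
for bounded Lipschitz $g$ and for $g\in C_c^\infty$, respectively. Suppose first that $\bar H$ is smooth. By \eqref{eq:sync}, the derivative $\nabla X_t$ of the flow has norm at most $Ce^{-(1-\gamma)t}$, which gives the second bound. The first follows from H\"older's and Burkholder's inequalities and the Bismut--Elworthy--Li formula \cite{EL},
\[
\nabla S_tg=\frac2t\,\E\Bigl[g(X_t)\int_{t/2}^t(\nabla X_s)^\top dW_s\Bigr].
\]
Mollifying $\bar H$ preserves the contraction property, and the corresponding solutions converge uniformly. So \eqref{eq:grad} holds in general.

By invariance of $\pi$ and $J\in\D^0$, the right side of \eqref{eq:psi} is bounded by $C\|g\|_{L^r(\pi)}$ for every $r>1$. Duality gives a unique $\psi$, and taking $g=1$ gives $\int\psi\,d\pi=0$. The second bound in \eqref{eq:grad} gives $\|\psi\|_{-1,p}<\infty$.

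For $f\in C_c^\infty$, the function $g=\mathcal Gf$ is bounded and Lipschitz, and $\int_0^TS_tg\,dt=S_Tf-f$. Since $\nabla S_Tf\to0$ uniformly, \eqref{eq:psi} yields $\int(\mathcal Gf)\psi\,d\pi=-\int\nabla f\cdot J\,dy$. This is the stated equation. \qed

\medskip
From now on write $\varphi_1=\psi\varphi$. Then $\Delta\varphi_1=2\dv(b\varphi_1+J)$, so $\varphi_1\in\D^1$ by Lemma~\ref{l:ell}.

\section{Proof of Proposition~\ref{p:ansatz}}\label{app:ansatz}

The following lemma replaces the missing derivative of $\nabla^2\varphi$ and $\nabla\varphi_1$. We prove it in Section~\ref{app:reg}.

\begin{lemma}\label{l:reg}
There is a vector space $\mathcal R$, with $\D^1\subset\mathcal R\subset\D^0$, that is stable under $\hat\Gamma$ and under multiplication by bounded functions of $x$. It contains the components of $\nabla^2\varphi$, $\nabla\varphi_1$, $\nabla(B\varphi)$ and $K\varphi$. For each $f\in\mathcal R$ and $1<q<\infty$,
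\[
\|\Theta_\#f-f\|_{q,\omega}=\OO(\eta)
\]
uniformly over the translations of Lemma~\ref{l:maps}. For $f=K\varphi$ this also holds for the maps $\Theta^s$.
\end{lemma}

\noindent\textbf{The hierarchy.}
Define $Dw=-\dv(hw)$, $\mathcal Bw=-\dv(Bw)$ and $\mathcal Kw=-\dv(Kw)$. Set
\begin{align*}
f_1&=D\varphi,& u_1&=\varphi_1+\hat\Gamma f_1,\\
f_2&=(\tfrac12D^2+\mathcal B)\varphi+Du_1,& u_2&=\hat\Gamma f_2,\\
f_3&=(\tfrac16D^3+D\mathcal B+\mathcal K)\varphi+(\tfrac12D^2+\mathcal B)u_1+Du_2,& u_3&=\hat\Gamma f_3 .
\end{align*}
We have $u_1\in\D^1$, and Lemma~\ref{l:reg} gives $\nabla u_1,u_2\in\mathcal R$. The distributions $f_3$ and $u_3$ are divergences of fields in $\mathcal R$.

We claim that $\Pi f_k=0$ for $k=1,2,3$. For $k=1$ this is $\Pi h=0$. If $f$ or $g$ is centered, then $\Pi[f\hat\Gamma g]=\sum_{n\ge1}\E_\mu[f(x_n)g(x_0)]$. Hence, on functions of $y$ alone,
\[
\Pi[\tfrac12D^2+D\hat\Gamma D+\mathcal B]=\mathcal G^* .
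\]
So $\Pi f_2=\mathcal G^*\varphi=0$, and
\begin{align*}
\Pi f_3={}&\mathcal G^*\varphi_1+\Pi\bigl[\tfrac16D^3+\tfrac12D^2\hat\Gamma D+\tfrac12D\hat\Gamma D^2+D\hat\Gamma D\hat\Gamma D\bigr]\varphi\\
&+\Pi\bigl[D(I+\hat\Gamma)\mathcal B+\mathcal B\hat\Gamma D+\mathcal K\bigr]\varphi .
\end{align*}
Split the sum defining $\kappa$ according to the ordering of its three time indices. This identifies the term with the first bracket as $-\frac16\sum\kappa_{ijk}\partial_{ijk}\varphi$. The term with the second bracket is
\[
\sum_{i,j}\partial_{ij}(A^+_{ij}\varphi)+\sum_{i,j}\partial_j(A^-_{ij}\partial_i\varphi)-\dv(\bar K\varphi).
\]
Thus $\Pi f_3=\mathcal G^*\varphi_1-\dv J=0$, as claimed. It follows that
\begin{equation}\label{eq:hier}
\hat P(u_k+f_k)=u_k,\qquad k=1,2,3.
\end{equation}

Let $\chi$ be a smooth, compactly supported probability density, and let $\chi_\eps=\eps^{-d}\chi(\cdot/\eps)$. Define
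\[
u=\varphi+\eps u_1+\eps^2u_2+\eps^3\chi_\eps*u_3 .
\]
Moving the divergence onto $\chi_\eps$ and using Lemma~\ref{l:maps}(i), we get $\|\chi_\eps*u_3\|_q=\OO(1/\eps)$. Hence $\|u-\varphi-\eps u_1\|_q=\OO(\eps^2)$. The function $u-\varphi-\eps\varphi_1$ is the divergence of an integrable field and is annihilated by $\Pi$. So $u$ is admissible and $\Pi u=(1+\eps\psi)\varphi$.

The map $\Phi_x$ is $\Theta^1$ followed by translation by $\eps h(x)$. Therefore $\mathcal Qu$ is admissible, by Lemma~\ref{l:maps}(i) and (ii).

\medskip\noindent\textbf{The drift.}
Write $w\equiv w'$ if $w-w'=\dv F$ with $\|F\|_{q,\omega}=\eps^3\OO(\eta)$ for all $q$. This relation is preserved by $\hat P$ and by our translations. By Lemma~\ref{l:reg}, $\eps^3\chi_\eps*u_3\equiv\eps^3u_3$.

We have $\|(B_\eps-B-\eps K)\varphi\|_{q,\omega}=\eps\OO(\eta)$. In case (a) this follows by dominated convergence. In case (b), Assumption~\ref{a4} and \eqref{eq:layer} give $|B_\eps-B-\eps K|\le C\eps^2\br y^8\omega$, and \eqref{eq:w} applies. Since also $|B_\eps-B|\le L\eps|y|^2$,
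\[
\bigl\|B_\eps u-B\varphi-\eps(Bu_1+K\varphi)\bigr\|_{q,\omega}=\eps\OO(\eta).
\]
Differentiating in $s$ against a test function shows that
\[
\Theta^1_\#u=u-\alpha\dv\int_0^1\Theta^s_\#(B_\eps u)\,ds .
\]
Apply Lemma~\ref{l:maps}(ii) to $B\varphi$ and $Bu_1$, Lemma~\ref{l:reg} to $K\varphi$, and Lemma~\ref{l:maps}(i) to the remainder. We obtain
\begin{equation}\label{eq:drift}
\Theta^1_\#u\equiv\varphi+\eps u_1+\eps^2(u_2+\mathcal B\varphi)+\eps^3(u_3+\mathcal Bu_1+\mathcal K\varphi).
\end{equation}

\noindent\textbf{The translation.}
Let $\tau_sw(x,y)=w(x,y-s\eps h(x))$. Taylor's formula, in the sense of distributions, reads
\[
\tau_1w=\sum_{j=0}^{n+1}\frac{\eps^j}{j!}D^jw+\eps^{n+1}D\int_0^1\frac{(1-s)^n}{n!}(\tau_s-I)D^nw\,ds .
\]
Use it on the first three terms of \eqref{eq:drift}, with $n=2,1,0$ respectively. In each case $D^nw\in\mathcal R$ and the remainder carries the total factor $\eps^3$, so it is $\equiv0$ by Lemma~\ref{l:reg}. The last term of \eqref{eq:drift} is $\eps^3$ times the divergence of a field in $\mathcal R$, so it is equivalent to its translate. Collecting powers of $\eps$ gives
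\[
\Phi_\#u\equiv\varphi+\sum_{k=1}^3\eps^k(u_k+f_k).
\]
Applying $\hat P$ and \eqref{eq:hier}, we conclude that $\mathcal Qu\equiv u$. \qed

\subsection{Proof of Lemma~\ref{l:reg}}\label{app:reg}

In case (a), take $\mathcal R=\D^0$ and use Lemma~\ref{l:maps}(iii). We now consider case (b).

We use two facts about the space BMO of functions of bounded mean oscillation \cite[Chapters III and IV]{Stein}. First, the operators $T_{ij}=\partial_{ij}\Delta^{-1}$ are bounded on BMO modulo constants, and $\Delta T_{ij}m=\partial_{ij}m$. Second, by the John--Nirenberg inequality, the $L^q$ mean oscillations of a BMO function over all balls are bounded. Together with \eqref{eq:harnack}, this implies that the translates $m(\cdot+a)$, $|a|\le1$, of a BMO function are bounded in every $L^q(\pi)$.

Let $\mathcal M_0$ be the span of the indicators of the cells. Let $\mathcal M_{k+1}$ be the span of the constants and of the functions $T_{ij}m$ with $m\in\mathcal M_k$. These spaces increase with $k$, because $\sum_iT_{ii}=I$. Let $\mathcal R_k$ be spanned by $\D^1$ and the products
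\[
c(x)\,\mathsf p(y)\varphi(y)\,m(y),\qquad c\in\textstyle\bigcap_qL^q(\mu),\quad \mathsf p\text{ a polynomial},\quad m\in\mathcal M_k .
\]
We take $\mathcal R=\mathcal R_2$. The stability properties are immediate, and $\nabla(B\varphi),K\varphi\in\mathcal R_0$.

\medskip\noindent\textbf{Membership.}
For functions of $y$ alone, we claim that
\begin{equation}\label{eq:comm}
w\in\D^0,\quad \Delta w=\sum_{i,j}\partial_{ij}w_{ij},\quad w_{ij}\in\mathcal R_k\quad\Longrightarrow\quad w\in\mathcal R_{k+1}.
\end{equation}
Consider a term $fm$ of $w_{ij}$, where $f=\mathsf p\varphi\in\D^2$, and let $m'=T_{ij}m$. Test the identity $\partial_{ij}m=\Delta m'$ against $fg$, with $g\in C_c^\infty$, and use the product rule. This shows that $\partial_{ij}(fm)-\Delta(fm')\in\dv\D^0+\D^0$. Subtracting all the functions $fm'$ from $w$ therefore leaves a function to which Lemma~\ref{l:ell} applies. This proves \eqref{eq:comm}.

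Now $\Delta\partial_{ij}\varphi=2\partial_{ij}\dv(b\varphi)$ and $\dv(b\varphi)\in\mathcal R_0$, so $\nabla^2\varphi\in\mathcal R_1$. On each cell, $A^+$ is linear and $\bar K$ is quadratic, so $J\in\mathcal R_1$. Finally, $\Delta\partial_i\varphi_1=2\partial_i\dv(b\varphi_1+J)$ gives $\nabla\varphi_1\in\mathcal R_2$.

\medskip\noindent\textbf{Translations.}
Let $m\in\mathcal M_2$ and $|a|\le M\eps$. Let $Q$ be a cube with side $\eps$ and center $y$. We claim that
\begin{equation}\label{eq:cube}
\frac1{|Q|}\int_Q|m(z+a)-m(z)|^q\,dz\le C\bigl(\eps\omega(y)\bigr)^q .
\end{equation}
The left side is at most $C$, by the John--Nirenberg inequality. Put $M_1=2(M+\sqrt d)$. If $\dist(y,\mathcal H)\le M_1\eps$, then $\omega(y)\ge c/\eps$ and \eqref{eq:cube} follows.

Otherwise, let $V_1$ and $V_2$ be the nearest and second nearest hyperplanes to $y$. Put $r=\min(1,\dist(y,V_2))$, with $r=1$ if there is no second hyperplane. If $r<1$, then $\Psi_{V_1\cap V_2}(y)\le Cr$. In either case $\omega(y)\ge c/r$.

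By construction, $\Delta^2m=\sum_{\mathsf C}\mathsf p_{\mathsf C}(\partial)1_{\mathsf C}$, where $\mathsf C$ runs over the cells and the $\mathsf p_{\mathsf C}$ are homogeneous quartic polynomials. Let $n$ be the unit normal of $V_1$. In $\mathbb B(y,r)$, each $1_{\mathsf C}(z)$ depends only on $n\cdot z$, so $\mathsf p_{\mathsf C}(\partial)1_{\mathsf C}=\mathsf p_{\mathsf C}(n)\Delta^21_{\mathsf C}$ there. Hence $m-\sum\mathsf p_{\mathsf C}(n)1_{\mathsf C}$ is biharmonic in this ball, with mean oscillation at most $C$. By interior estimates, its gradient is at most $C/r$ on $\mathbb B(y,r/2)$. The cubes $Q$ and $Q+a$ lie in this smaller ball and in a single cell. Thus $|m(z+a)-m(z)|\le C\eps/r$ on $Q$, which proves \eqref{eq:cube}.

For $f=\mathsf p\varphi$, write
\[
(fm)(\cdot+a)-fm=\bigl(f(\cdot+a)-f\bigr)m(\cdot+a)+f\,\bigl(m(\cdot+a)-m\bigr).
\]
The first term is $\OO(\eps)$ in $\|\cdot\|_q$, by Lemma~\ref{l:maps}(ii) and H\"older's inequality. For the second, tile $\R^d$ by cubes of side $\eps$, on each of which $\omega$ is comparable to a constant. By \eqref{eq:cube}, \eqref{eq:harnack} and \eqref{eq:w}, the $q$th power of its weighted norm is at most $C\eps^q\int e^{-c|y|^2}\omega\,dy\le C\eps^q$. These bounds are uniform in $a$, so we may take $a=a(x)$, multiply by $|c(x)|^q$ and integrate in $x$. Elements of $\D^1$ are covered by Lemma~\ref{l:maps}(ii).

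\medskip\noindent\textbf{The maps $\Theta^s$.}
The field $K\varphi$ is a sum of terms $1_{\mathsf C}f$, with $f\in\D^1$ and $|f|\le C\br y^2\varphi$. For $\Theta=\Theta^s$,
\[
\Theta_\#(1_{\mathsf C}f)-1_{\mathsf C}f=1_{\Theta(\mathsf C)}(\Theta_\#f-f)+(1_{\Theta(\mathsf C)}-1_{\mathsf C})f .
\]
The first term has norm $\OO(\eps^2)$. The second vanishes unless $\dist(y,\mathcal H)\le C\alpha\br y$, so its weighted norm is $\OO(\eps)$ by \eqref{eq:layer}. \qed

\section{Proof of Proposition~\ref{p:aux}}\label{app:aux}

Let $w$ be admissible. For fixed $\delta>0$ and every $n\ge1$,
\begin{equation}\label{eq:tail}
\bigl(|w-\varphi|-\delta\varphi\bigr)_+\le\delta^{1-n}|w/\varphi-1|^n\varphi .
\end{equation}
So the left side is $\OO(\eps^\infty)$ in every norm $\|\cdot\|_q$.

Say that a probability density $\nu$ \emph{represents} $w$ if its first marginal is $\mu$, each moment of its second marginal is bounded as $\eps\downarrow0$, and $\|\nu-w\|_1=\OO(\eps^\infty)$. By \eqref{eq:tail}, $w^\sharp=w_+/\int w_+\,dy$ represents $w$, and $w^\sharp\le w_+$. Two representatives of $w$ can be coupled with the same $x$ so that their second components differ with probability $\OO(\eps^\infty)$. By the Cauchy--Schwarz inequality, the difference is then $\OO(\eps^\infty)$ in every $L^q$.

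\begin{lemma}[Coupling from a Flux]\label{l:flux}
Let $w_0,w_1$ be admissible, with representatives $\nu_0,\nu_1$. Suppose that $w_0-w_1=\dv F$, where $\|F\|_q<\infty$ for some $q>1$. Fix $\delta\in(0,1)$. There is a triple $(x,Z^0,Z^1)$, with $(x,Z^i)\sim\nu_i$, such that for all $q>1$,
\[
\|Z^1-Z^0\|_{L^q}\le(1-\delta)^{-1}\|F\|_q+\OO(\eps^\infty).
\]
If $\|F\|_q=\OO(\eps^2)$ for all $q$, then also
\[
\E\bigl[|Z^1-Z^0|^q\omega(Z^1)^{1-q}\bigr]\le C\|F\|_{q,\omega}^q+\OO(\eps^\infty).
\]
\end{lemma}

\begin{proof}
Let $g=((1-\delta)\varphi-\min(w_0,w_1))_+$ and $k(x)=1+\int g\,dy$. For $0\le s\le1$, put
\[
\tilde w_s=(1-s)w_0+sw_1+g\ge(1-\delta)\varphi,\qquad \tilde\nu_s=\tilde w_s/k,\qquad v_s=F/\tilde w_s .
\]
By \eqref{eq:tail}, $\tilde\nu_i$ represents $w_i$ for $i=0,1$. Moreover, $\partial_s\tilde\nu_s+\dv(v_s\tilde\nu_s)=0$, and
\begin{equation}\label{eq:action}
\iint|v_s|^q\omega^{1-q}\tilde\nu_s\,dy\,d\mu\le(1-\delta)^{1-q}\|F\|_{q,\omega}^q .
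\end{equation}
The same bound holds without $\omega$.

We use the superposition principle \cite[Theorem 8.2.1]{AGS}. It states that a weakly continuous curve of probability measures solving a continuity equation, with velocity in $L^q$ for some $q>1$, is the curve of marginals of a random integral curve of the velocity. Embed $\mathcal X$ in $\R$ and give this coordinate zero velocity. We obtain $(x,\tilde Z^s)\sim\tilde\nu_s$ with $\frac{d}{ds}\tilde Z^s=v_s(x,\tilde Z^s)$. By \eqref{eq:action}, the length of this path has $L^q$ norm at most $(1-\delta)^{-1}\|F\|_q$. Coupling $Z^i$ to $\tilde Z^i$ as above proves the first claim.

Under the additional hypothesis, outside an event of probability $\OO(\eps^\infty)$, the length is at most $\eps$ and $Z^i=\tilde Z^i$ for $i=0,1$. On this good event, $\omega(\tilde Z^s)\le8\omega(Z^1)$ for all $s$, so Jensen's inequality and \eqref{eq:action} give the second bound. The exceptional event contributes $\OO(\eps^\infty)$, because $\omega\ge1$ and all moments are bounded.
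\end{proof}

Take $u$ from Proposition~\ref{p:ansatz}, and let $\nu=u^\sharp$. The operator $\mathcal Q$ contracts $\|\cdot\|_1$, and $|\Phi_x(y)|\le C\br y$. Hence $\mathcal Q\nu$ represents $\mathcal Qu$. Apply Lemma~\ref{l:flux} with $(w_0,w_1)=(\mathcal Qu,u)$ and $(\nu_0,\nu_1)=(\mathcal Q\nu,\nu)$. In both cases (a) and (b), we have $\|F\|_q=\OO(\eps^3)$.

Draw $Z_0$ from $\nu(x_0,\cdot)$. Using fresh randomness, draw $Z_{t+1}$ from the conditional law of $Z^1$ given $(x,Z^0)=(x_{t+1},\Phi_{x_t}(Z_t))$. This preserves the Markov property of $\{x_t\}$. By induction, $(x_{t+1},\Phi_{x_t}(Z_t),Z_{t+1})$ has the law of $(x,Z^0,Z^1)$ for every $t$, so (ii) follows from the lemma. Both $\Pi\nu$ and the density of $\pi_\alpha$ represent $(1+\eps\psi)\varphi$. Together with $\nu\le u_+$ and \eqref{eq:tail}, this gives (i). \qed

\section{Proof of Proposition~\ref{p:occ}}\label{app:occ}

Only case (b) needs proof. Fix $\Psi=\Psi_V$. By Minkowski's inequality, it suffices to bound $\alpha\sum_{t\in\mathcal I}\Delta\Psi(Z_t)$ in $L^q$ for intervals $\mathcal I$ of length at most $\lceil1/\alpha\rceil$.

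Since $\Psi^2$ is a quadratic polynomial,
\[
\Psi(y+a)^2-\bigl(\Psi(y)+\nabla\Psi(y)\cdot a\bigr)^2=\Psi(y)\,a^\top\nabla^2\Psi(y)\,a\ge0 .
\]
For $|a|\le M\eps$ we have $\Psi(y+a)\le(1+M)\Psi(y)$. Factoring the left side therefore gives
\begin{equation}\label{eq:convex}
\Psi(y+a)-\Psi(y)-\nabla\Psi(y)\cdot a\ge\frac{a^\top\nabla^2\Psi(y)\,a}{2(1+M)} .
\end{equation}

Let $g=\Gamma h$, $\hat Z_t=Z_t+\eps g(x_t)$ and $\mathsf D_{t+1}=g(x_{t+1})-Pg(x_t)$. Then
\[
\hat Z_{t+1}=\hat Z_t+\eps\mathsf D_{t+1}+\alpha e_{t+1},\qquad e_{t+1}=B_\eps(x_t,Z_t)+R_{t+1}/\alpha .
\]
By Proposition~\ref{p:aux}, $\hat Z_t$ and $e_t$ are bounded in $L^q$. The $\mathsf D_t$ are bounded martingale differences with stationary covariance $\Sigma=I$. By uniform ergodicity, $\bar{\mathsf D}_t=\sum_{j=1}^\ell\mathsf D_{t+j}$ has conditional covariance $\ell I+\OO(1)$ given $\F_t$, uniformly in $\ell$. Fix $\ell$ so that this covariance is at least $I$.

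Put $\upsilon_t=\Psi(\hat Z_t+\eps\bar{\mathsf D}_t)-\Psi(\hat Z_t)$. Then $|\upsilon_t|\le C\eps$. By \eqref{eq:convex} and $|\hat Z_t-Z_t|\le C\eps$,
\[
\E[\upsilon_t\mid\F_t]\ge c\alpha\,\Delta\Psi(\hat Z_t)\ge c'\alpha\,\Delta\Psi(Z_t).
\]
Since $\Psi$ is $1$-Lipschitz, $\upsilon_t$ differs from $\Psi(\hat Z_{t+\ell})-\Psi(\hat Z_t)$ by at most $\alpha\sum_{j=1}^\ell|e_{t+j}|$.

Now sum over those $t\in\mathcal I$ that lie in one residue class modulo $\ell$. The sum of the $\upsilon_t$ is bounded in $L^q$, by telescoping. The sum of the $\upsilon_t-\E[\upsilon_t\mid\F_t]$ is a martingale with $\OO(1/\alpha)$ increments of size $\OO(\eps)$, so it is also bounded in $L^q$. Hence so is the sum of the conditional expectations. Adding the $\ell$ classes completes the proof. \qed

\section{Proof of Proposition~\ref{p:comp}}\label{app:comp}

The Moreau envelope of $\frac12\|\cdot\|_c^2$ provides norms $N$, arbitrarily close to $\|\cdot\|_c$ in ratio, such that $N^2$ has a Lipschitz gradient \cite{CMSS}. Choose one in which $\T$ is a contraction with modulus $(1+\gamma)/2=1-4\lambda$. For $a\ne0$, smoothness of $N^2$ gives
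\begin{equation}\label{eq:norm}
N(a+e)\le N(a)+\nabla N(a)\cdot e+C|e|^2/N(a).
\end{equation}
We also have $\nabla N(a)\cdot e\le N(e)$ and $\nabla N(a)\cdot a=N(a)$.

\medskip\noindent\textbf{Removing the Markovian fluctuation.}
Let $b_\eps=\Pi B_\eps$ and $U=\Gamma B_\eps$. The maps $U(x,\cdot)$ are uniformly Lipschitz, and $b_\eps+\mathrm{id}$ is a $(1-4\lambda)$-contraction for $N$. Define
\[
E_t=Y_t-Z_t,\qquad U_t(x)=U(x,Y_t)-U(x,Z_t),\qquad \tilde E_t=E_t+\alpha U_t(x_t).
\]
Then $|\tilde E_t-E_t|\le C\alpha|E_t|$. Since $U-PU=B_\eps-b_\eps$,
\begin{equation}\label{eq:err}
\tilde E_{t+1}=\tilde E_t+\alpha\bigl[b_\eps(Y_t)-b_\eps(Z_t)+\mathsf M_{t+1}\bigr]+\alpha(U_{t+1}-U_t)(x_{t+1})-R_{t+1}.
\end{equation}
Here $\mathsf M_{t+1}=U_t(x_{t+1})-PU_t(x_t)$ is conditionally centered, and $|\mathsf M_{t+1}|\le C|E_t|$.

\medskip\noindent\textbf{The mixed difference.}
Let $\beta(x,z,r)$ be the uniform distance on $\mathbb B(z,r)$ from $U(x,\cdot)$ to the set of affine maps. Then $\beta(x,z,r)\le Cr$. Put $\delta_{t+1}=|Z_{t+1}-Z_t|$. We have $|E_{t+1}-E_t|\le C\alpha|E_t|+|R_{t+1}|$. Up to an error bounded by a constant times this quantity, $(U_{t+1}-U_t)(x)$ equals
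\[
U(x,Z_{t+1}+E_t)-U(x,Z_{t+1})-U(x,Z_t+E_t)+U(x,Z_t).
\]
This expression has norm at most $C\delta_{t+1}$, and it vanishes for affine maps. Fix a large constant $M$. If $|E_t|\ge M\delta_{t+1}$, its norm is at most $C|E_t|/M$. Otherwise, all four points lie in $\mathbb B(Z_{t+1},(M+1)\delta_{t+1})$. With $\beta_t=\beta(x_t,Z_t,(M+1)\delta_t)$, we conclude that
\begin{equation}\label{eq:mixed}
|(U_{t+1}-U_t)(x_{t+1})|\le C(\alpha+M^{-1})|E_t|+C|R_{t+1}|+4\beta_{t+1},
\end{equation}
where $C$ does not depend on $M$.

\medskip\noindent\textbf{A one-step inequality.}
Let $N_t=N(\tilde E_t)$ and $\xi_{t+1}=\nabla N(\tilde E_t)\cdot\mathsf M_{t+1}/N_t$, with $\xi_{t+1}=0$ if $N_t=0$. These are bounded martingale differences. When $N_t>0$, contraction gives
\[
\nabla N(\tilde E_t)\cdot\bigl(b_\eps(Y_t)-b_\eps(Z_t)\bigr)\le(-4\lambda+C\alpha)N_t .
\]
When $N_t=0$, the bracket in \eqref{eq:err} vanishes. Apply \eqref{eq:norm} to this bracket, and use the triangle inequality and \eqref{eq:mixed} for the other terms. For $M$ large and $\alpha$ small, we obtain
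\begin{equation}\label{eq:step}
N_{t+1}\le(1-2\lambda\alpha+\alpha\xi_{t+1})N_t+\zeta_{t+1},\qquad \zeta_t=C(|R_t|+\alpha\beta_t).
\end{equation}

\noindent\textbf{The forcing term.}
We claim that, for all $1<q<\infty$,
\begin{equation}\label{eq:force}
\bigl(\E[\zeta_t^q\,\omega(Z_t)^{1-q}]\bigr)^{1/q}=\eps^3\OO(\eta).
\end{equation}
Proposition~\ref{p:aux}(ii) handles $R_t$. Next, $\delta_t\le L\eps+C\alpha|Z_{t-1}|+|R_t|$, which exceeds $2L\eps$ with probability $\OO(\eps^\infty)$. Put $\bar\beta(x,z)=\beta(x,z,2L(M+1)\eps)$. By Proposition~\ref{p:aux}(i),
\[
\E[\beta_t^q\,\omega(Z_t)^{1-q}]\le2\|\bar\beta\varphi\|_{q,\omega}^q+\OO(\eps^\infty).
\]
It remains to show that $\|\bar\beta\varphi\|_{q,\omega}=\eps\OO(\eta)$.

In case (a), fix $x$ and write $U=\Gamma B+\Gamma(B_\eps-B)$. The first term is a Lipschitz function of $z$ that does not depend on $\eps$, so it is differentiable almost everywhere. For almost every $z$, Assumption~\ref{a3}, Fubini's theorem and dominated convergence give
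\[
\eps^{-1}\Gamma(B_\eps-B)(x,z')\to\Gamma K(x,z)\qquad\text{as }\eps\downarrow0,\ z'\to z .
\]
Thus $\bar\beta/\eps\to0$ almost everywhere. This ratio is bounded, so the required estimate follows.

In case (b), suppose first that $\dist(z,\mathcal H)>M'\eps\br z^2$, with $M'$ a large constant. On the ball defining $\bar\beta$, the map $B$ is then linear, $\eps K$ oscillates by at most $C\eps^2\br z$, and $|B_\eps-B-\eps K|\le C\eps^2\br z^3$. Hence $\bar\beta\le C\eps^2\br z^3$. For all other $z$, \eqref{eq:layer} gives $\bar\beta\le C\eps\le C\eps^2\br z^6\omega(z)$. With \eqref{eq:w}, this proves \eqref{eq:force}.

\medskip\noindent\textbf{Iteration.}
Let $\Xi_t=\max_{0\le s\le t}\sum_{j=s+1}^t(\xi_j-\lambda)$. By the Azuma--Hoeffding inequality, for $a>0$,
\[
\mathbb P(\Xi_t>a\mid\F_0)\le\sum_{n\ge1}e^{-c(a+\lambda n)^2/n}\le Ce^{-c'a}.
\]
So $\E[e^{q\alpha\Xi_t}\mid\F_0]\le C$ for each fixed $q$ and small $\alpha$. Put $a_s=\alpha e^{-\lambda\alpha(t-s)}$. Iterating \eqref{eq:step} gives
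\[
N_t\le e^{\alpha\Xi_t}e^{-\lambda\alpha t}N_0+\alpha^{-1}e^{\alpha\Xi_t}\sum_{s=1}^ta_s\zeta_s .
\]
Take $G_t=Ce^{\alpha\Xi_t}$, and let $G_t'$ be $C$ times the last term. With $q=3p$, H\"older's inequality for sums gives
\[
\sum_{s=1}^ta_s\zeta_s\le\Lambda_t^{1-1/q}\Bigl(\sum_{s=1}^ta_s\zeta_s^q\,\omega(Z_s)^{1-q}\Bigr)^{1/q}.
\]
The factor $e^{\alpha\Xi_t}$ is bounded in $L^q$, and so is $\Lambda_t^{1-1/q}$, by Proposition~\ref{p:occ}. The last factor has $L^q$ norm $\eps^3\OO(\eta)$, by \eqref{eq:force} and $\sum_sa_s\le C$. Therefore $\|G_t'\|_{L^p}=\alpha^{-1}\eps^3\OO(\eta)=\eps\OO(\eta)$. \qed

\section{Proofs of Corollaries~\ref{c:const}--\ref{c:bias}}\label{app:cor}

We return to the original coordinates. The first claim of Lemma~\ref{l:flux} does not use the normalization $\Sigma=I$.

\begin{proof}[Proof of Corollary~\ref{c:const}]
By Theorem~\ref{thm:main}, we may replace $\law(Y_\infty^{(\alpha)})$ by $\pi_\alpha$. The Hahn--Banach theorem gives a vector field $v$ with $\|v\|_{L^p(\pi)}=\|\psi\|_{-1,p}$ and $\psi\varphi=-\dv(v\varphi)$. Apply Lemma~\ref{l:flux} with $w_0=\varphi$, $w_1=(1+\eps\psi)\varphi$ and $F=\eps v\varphi$. Since $\delta$ is arbitrary, $\limsup\eps^{-1}\W_p(\pi_\alpha,\pi)\le\|\psi\|_{-1,p}$.

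Conversely, take $g\in C_c^\infty$ and an optimal coupling of $X\sim\pi$ and $X'\sim\pi_\alpha$. Taylor's formula gives
\[
\eps\int g\psi\,d\pi+\OO(\eps^\infty)=\E[g(X')-g(X)]\le\|\nabla g\|_{L^{p'}(\pi)}\W_p(\pi_\alpha,\pi)+C_g\,\W_p(\pi_\alpha,\pi)^{\min(p,2)}.
\]
The last term is $o(\eps)$. Divide by $\eps$, let $\eps\downarrow0$, and optimize over $g$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:convex}]
In both situations, Theorem~\ref{thm:main}(b) gives, for each $p$, a coupling of the scaled iterate $Y$ with $X\sim\pi_\alpha$ such that $\|Y-X\|_{L^p}\le C\alpha$. With $s=\alpha^{1-\delta}$, Markov's inequality yields
\[
|\mathbb P(Y\in A)-\pi_\alpha(A)|\le C\alpha^{\delta p}+\pi_\alpha\{y:\dist(y,\partial A)\le s\}.
\]
A fixed nondegenerate Gaussian law gives this neighborhood mass at most $Cs$, uniformly over convex $A$ \cite[Corollary 3.2]{BR}. By \eqref{eq:harnack} and \eqref{eq:tail}, its $\pi_\alpha$-mass is at most $Cs+\OO(\eps^\infty)$. Also, $\pi_\alpha(A)=\int_A(1+\eps\psi)\,d\pi+\OO(\eps^\infty)$ uniformly in $A$. It remains to choose $p\ge1/\delta$.
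\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:bias}]
By \eqref{eq:tail}, the mean of $\pi_\alpha$ is $c_1+\eps c_2+\OO(\eps^\infty)$. Apply Theorem~\ref{thm:main} with $p=1$ and multiply by $\eps$.
\end{proof}

\end{document}
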